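# Nearly Minimax Latent Pathway Inference for Non-Markov Multistate Processes with Bounded Intensities and Random Visit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Panel studies record a patient's state at visits but not the route taken between them. Posterior probabilities for that route are usually computed from a Markov model, and there are no observed routes against which to check them. We show that these probabilities can be learned without a disease model. The process has finitely many states and a bounded total transition intensity. It may contain cycles and depend on its entire history. The visit density must be comparable to Poisson densities, so visits can be arbitrarily close. It must also be either known, or unknown but independent of the disease process and covariates. Under these conditions, the law of the complete pathway can be estimated from $n$ subjects in total variation at rate $n^{-1/4+\varepsilon}$, for every $\varepsilon>0$. The accuracy of any fixed reconstruction rule can be estimated at the same rate. When visits do not depend on covariates, the rate also holds, on average over subjects, for the joint posterior of all between-visit pathways given all visit times and observed states. The exponent $1/4$ is optimal with three or more states. For the illness–death and four-state competing-pathway graphs, the exact minimax rate for the pathway law is $(n\log n)^{-1/4}$. On these graphs, any fixed minimum gap between visits destroys identification.

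## 1 Introduction

Chronic diseases are often described by movement among a few clinical states. When patients are examined intermittently, the same two observed states can be joined by different histories. A transplant recipient who is free of vasculopathy at one examination and has died by the next may or may not have developed it in between. Telling these routes apart matters both for understanding the disease and for describing an individual patient.

The standard analysis uses a continuous-time Markov chain (Kalbfleisch and Lawless, 1985; Jackson, 2011). Within that model, Levin et al. (2012) compute most probable state sequences. Zhu (2026) combines estimation by uniformization with a recursion for posterior pathway probabilities, and measures reconstruction accuracy in simulations, where the true route is available. In an application the route is unavailable, and it is unclear how much of the reconstruction comes from the data and how much from the Markov assumption.

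More flexible methods retain substantial structure. Gu et al. (2024) and Gomon and Putter (2024) allow nonparametric intensities, but assume a Markov or conditionally Markov process and exclude cycles on grounds of identifiability. Jackson (2025) treats semi-Markov models. Anyaso-Samuel and Datta (2024) drop the Markov property for trees, where the current state determines the route. For a single interval-censored event time, close visits are known to yield the pointwise rate $(n\log n)^{-1/3}$ (Birgé, 1999).

We study the pathway problem of Zhu (2026) while keeping only one feature of its disease model: a finite bound on the total transition intensity. Assume that the visit density is comparable to Poisson densities, and is either known or independent of the disease process and covariates. There are three main conclusions. First, the pathway law is estimable at rate $n^{-1/4+\varepsilon}$, even with cycles. If visits do not depend on covariates, so is the posterior given all visit times and states, although it conditions on an unbounded number of continuous variables. Second, the accuracy of any fixed reconstruction rule can be estimated at this rate without observing any pathway. Third, the exponent cannot be improved with three or more states. Some undetectable departures from a Markov model change pathway probabilities by much more than $n^{-1/2}$.

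Section 2 gives the model and Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 Multistate process

Rescale follow-up to $[0,1]$. A subject has baseline covariates $x$, of any dimension, and a right-continuous path $X$ in $\{1,\ldots,S\}$, where $S\ge2$. The path jumps at times $0<T_1<\cdots<T_M<1$ and visits states $s_0,\ldots,s_M$. Set $T_0=0$ and $T_{M+1}=1$. The $i$th sojourn is $J_i=[T_i,T_{i+1})$.

Let $\lambda$ bound the total transition intensity. As a reference law we use the Markov chain $P_0$ with uniform initial state and all off-diagonal rates equal to $\lambda$. Its jump times form a Poisson process of rate $\Lambda=(S-1)\lambda$. Expectation under $P_0$ is written $E_0$.

### 2.2 Visits and observed records

A *schedule* is a vector $v=(v_1<\cdots<v_k)$ in $(0,1)$, with $|v|=k\ge0$. There are also visits at $v_0=0$ and $v_{k+1}=1$. Write
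$$X[v]=(X(v_0),\ldots,X(v_{k+1})).$$
Let $\nu$ be the sum over $k$ of Lebesgue measure on schedules of size $k$, with unit mass at the empty schedule. Thus $\int z^{|v|}\nu(dv)=e^z$.

The data are $n$ independent copies $O_i$ of the record $O=(x,V,X[V])$. Given $(x,X)$, the schedule $V$ has $\nu$-density $g(x,v,X[v])$. Visits may therefore depend on covariates and recorded states.

### 2.3 Latent pathways

Fix a schedule $t$ of size $r$, with intervals $I_c=(t_c,t_{c+1}]$ for $c=0,\ldots,r$. Give jump $i$ the letter $e_i=(s_i,c)$, where $T_i\in I_c$, and define
$$\Omega_t=(s_0;e_1,\ldots,e_M),\qquad p_t(w)=P(\Omega_t=w).$$
The variable $\Omega_t$ lists the clinical pathway in every interval of $t$. For the empty schedule it is the state sequence over the whole follow-up, and we write its law as $p$.

A *word* of length $|a|=k$ is $a=(\sigma_0;a_1,\ldots,a_k)$, where $a_j=(\sigma_j,c_j)$ and $c_1\le\cdots\le c_k$. There are at most $S^{k+1}2^{k+r}$ such words. A *pathway* is a word whose consecutive states differ. Below, $a$ ranges over words and $w$ over pathways. Each pathway $w$ determines the vector $y(w)$ of states seen on schedule $t$.

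## 3 Sparse-Grid Pathway Estimator

### 3.1 Subsequence representation

Let
$$N_a=\mathbf 1\{s_0=\sigma_0\}\,\#\{i_1<\cdots<i_k:(e_{i_1},\ldots,e_{i_k})=(a_1,\ldots,a_k)\}.$$
Let $\binom aw$ count the ways of obtaining $w$ by deleting letters of $a$ while keeping the initial state. Inclusion–exclusion over subsets of the $M$ jumps gives
$$\mathbf 1\{\Omega_t=w\}=\sum_a(-1)^{|a|-|w|}\binom aw N_a,
\qquad \sum_w\binom aw\le2^{|a|}.\tag{1}$$
It therefore suffices to estimate subsequence counts.

### 3.2 Counting transitions from close visits

Two close visits in different states locate a jump. The same idea recovers a perimeter from a covariogram (Galerne, 2011). For bandwidths $h=(h_1,\ldots,h_k)\in(0,1]^k$, define
$$N_a^h=\mathbf 1\{X(0)=\sigma_0\}\int_{0<v_1<\cdots<v_k<1}\prod_{j=1}^k\Big[\mathbf 1\{X(v_j)=\sigma_j,\ v_j\in I_{c_j}\}\,G_j\Big]dv,\tag{2}$$
where $v_0=0$ and
$$G_j=\frac2{h_j^2}\int_0^{h_j}\mathbf 1\{X((v_j-\tau)\vee v_{j-1})\ne\sigma_j\}\,d\tau .$$
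Stopping the backward look at $v_{j-1}$ ensures that one short sojourn cannot cause errors in two factors.

Splitting the last integral gives
$$G_j=\frac2{h_j^2}\int_{(v_j-h_j)\vee v_{j-1}}^{v_j}\mathbf 1\{X(u_j)\ne\sigma_j\}\,du_j
+\frac{2(h_j-v_j+v_{j-1})_+}{h_j^2}\mathbf 1\{X(v_{j-1})\ne\sigma_j\}.\tag{3}$$
Call a bounded function $W$, vanishing for all large $|v|$, a *kernel* for a path functional $F$ if
$$F(X)=\int W(v,X[v])\,\nu(dv).$$
Substitute (3) into (2) and expand. If the first term of (3) is chosen for the indices $j$ in a set $B$, inserting each $u_j$ just before $v_j$ produces a schedule of size $k+|B|$. The sum of the $2^k$ resulting integrands is an explicit kernel $W_a^h$ for $N_a^h$.

### 3.3 Combining bandwidths

A common bandwidth $h$ gives a bias bound of order $h$ and a variance bound of order $h^{-2k}/n$. These yield only $n^{-1/(2k+2)}$. We instead use the sparse-grid combination of Smolyak (1963).

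For $l\in\{0,1,\ldots\}^k$, put $|l|=\sum_jl_j$ and $h(l)=(2^{-l_1},\ldots,2^{-l_k})$. Define
$$\Delta_lN_a=\sum_{z\in\{0,1\}^k,\ z\le l}(-1)^{|z|}N_a^{h(l-z)},\qquad
F_a=\sum_{|l|\le L}\Delta_lN_a,\qquad L=\Big\lfloor\tfrac14\log_2n\Big\rfloor .$$
The same linear combination of the kernels $W_a^h$ gives a kernel $W_a$ for $F_a$. For $k=0$, $F_a=N_a$.

### 3.4 Weighting step

Given a functional $F$ with kernel $W$, we form observable quantities $\widehat F_1,\ldots,\widehat F_n$.

**Known visit law.** As in inverse intensity weighting (Lin et al., 2004), set
$$\widehat F_i=W(V_i,X_i[V_i])/g(O_i).\tag{4}$$

**Unknown independent visit law.** Let $\Pi_v$ be conditional expectation under $P_0$ given $X[v]$. Starting from $D_0=0$, define the path functionals $A_i$ and $D_i$ and the values $\widehat F_i$ by
$$A_i=\tfrac12\Pi_{V_i}(D_{i-1}+F),\qquad D_i=D_{i-1}+F-A_i,\qquad \widehat F_i=A_i(X_i).\tag{5}$$
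The value $A_i(X_i)$ is observable because $A_i$ depends on a path only through its states on $V_i$. The recursion does not estimate $g$. It applies the drift-plus-penalty principle (Neely, 2010); see Deshpande et al. (2018) for related online debiasing.

### 3.5 Posterior pathway inference

Apply (4) or (5) to each $F_a$, and set
$$\Psi_{i,t}(w)=\sum_a(-1)^{|a|-|w|}\binom aw\widehat F_{a,i},\qquad
\widehat p_t(w)=\frac1n\sum_{i=1}^n\Psi_{i,t}(w).$$
For a subject with schedule $t$ and observed states $y$, let $\widehat\pi(\cdot\mid t,y)$ be the positive part of $\widehat p_t$, restricted to $\{w:y(w)=y\}$ and normalized. If its mass is zero, use any distribution. This estimates
$$\pi(w\mid t,y)=P(\Omega_V=w\mid V=t,\ X[V]=y).$$

## 4 Theoretical Properties

We first bound the estimation error. We then show that the exponent is optimal and examine its dependence on the visit design.

### 4.1 Regularity conditions

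(A1) Given $x$, the process $X$ has transition intensities with respect to its own history, and their sum is at most $\lambda$.

(A2) For some $\rho\in(0,1)$, $\ \rho^{|v|+1}\le g(x,v,y)\le\rho^{-|v|-1}$.

(A3) Either (a) $g$ is known and (4) is used, or (b) $g$ is an unknown function of $v$ alone and (5) is used with a known bound $\lambda$.

Condition A1 requires no smoothness, no lower bound on intensities and no knowledge of the transition graph. Condition A2 holds whenever the visit intensity, given the recorded past, lies between two positive constants.

### 4.2 Upper bounds

In Theorems 1–3, $n\ge2$, $\varepsilon\in(0,1/4)$ is arbitrary, and $C$ depends only on $(\varepsilon,S,\lambda,\rho)$. The estimators do not depend on $\varepsilon$.

**Theorem 1 (Pathway law).** *Suppose A1–A3 hold. For every schedule $t$ and all measurable functions $b_w$ with $|b_w|\le1$,*
$$E\sum_w\Big|\frac1n\sum_{i=1}^nb_w(x_i)\Psi_{i,t}(w)-E\big[b_w(x)\mathbf 1\{\Omega_t=w\}\big]\Big|\le C\,2^{|t|}n^{-1/4+\varepsilon}.$$
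*In particular, $E\|\widehat p_t-p_t\|_1\le C2^{|t|}n^{-1/4+\varepsilon}$.*

**Theorem 2 (Subject-specific posterior).** *Suppose A1–A3 hold and $g$ does not depend on $x$. For a new subject, independent of the sample,*
$$E\big\|\widehat\pi(\cdot\mid V,X[V])-\pi(\cdot\mid V,X[V])\big\|_1\le Cn^{-1/4+\varepsilon}.$$
*The probability that a mode of $\widehat\pi$ equals $\Omega_V$ is within $Cn^{-1/4+\varepsilon}$ of the best accuracy attainable from $(V,X[V])$ when the true law is known. A set chosen to have $\widehat\pi$-mass at least $1-\alpha$ contains $\Omega_V$ with probability at least $1-\alpha-Cn^{-1/4+\varepsilon}$.*

These probabilities average over the sample and the new subject. Covariates with finitely many values can be handled by stratification. The next result allows arbitrary covariates.

**Theorem 3 (Validation without observed pathways).** *Suppose A1–A3 hold. For every fixed measurable $\varphi$ with $|\varphi|\le1$, there is an estimator $\widehat R$ of $R=E\varphi(x,V,\Omega_V)$ such that*
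$$E|\widehat R-R|\le Cn^{-1/4+\varepsilon}.$$

Since $\Omega_V$ determines $X[V]$, this covers the accuracy $P\{\widehat\omega(O)=\Omega_V\}$ of any reconstruction rule $\widehat\omega$. The rule may be the Markov reconstruction of Zhu (2026), fitted on separate data, whether or not that model is correct.

Theorems 1–3 also hold when a history-dependent $g$ is estimated on separate data with error of order $n^{-1/4}$, in the sense stated in Section S4.

### 4.3 Lower bounds and an exact rate

Consider two graphs used by Zhu (2026):

- Graph A has transitions $1\to2$, $1\to3$ and $2\to3$.
- Graph C has routes $1\to2\to4$ and $1\to3\to4$.

Write $\dagger$ for the absorbing state. For either graph, let $\mathcal P$ contain all laws without covariates that start in state 1, follow the graph and satisfy A1. Let $\theta(P)$ be the probability of the pathway $1\to2\to\dagger$. Fix any time-homogeneous Markov law $P^*\in\mathcal P$ with positive allowed rates and exit rates below $\lambda$. Constants below may depend on $P^*$.

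**Theorem 4 (Minimax rate).** *For graph A or C, fix any $g$ satisfying A2.*

*(i) There is $c>0$ such that, for all large $n$, every estimator satisfies*
$$\sup_{P\in\mathcal P}E_P|\widehat\theta-\theta(P)|\ge c(n\log n)^{-1/4},$$
*even if $g$ is known. The same lower bound holds for the posterior risk in Theorem 2.*

*(ii) If A3 also holds, there is an estimator $\widetilde p$ with*
$$\sup_{P\in\mathcal P}E_P\|\widetilde p-p\|_1\le C(n\log n)^{-1/4}.$$

*(iii) For every positive sequence $\delta_n=o\{(n\log n)^{-1/4}\}$, there are laws $P_n\in\mathcal P$ with $\theta(P_n)-\theta(P^*)\ge\delta_n$ for large $n$, such that the total variation distance between the laws of the sample under $P_n$ and $P^*$ tends to zero.*

Part (i) shows that the exponent in Theorems 1–3 is optimal for $S\ge3$. For an interpretation of (iii), take $\delta_n=n^{-1/3}$. No goodness-of-fit test has asymptotic power above its size against $P_n$. Yet an interval lying within $O_p(n^{-1/2})$ of $\theta(P^*)$ under $P^*$, such as a regular Markov-based Wald interval, has coverage tending to zero under $P_n$.

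### 4.4 Dependence on the visit design

The last theorem concerns schedules outside A2.

**Theorem 5 (Separated and designed visits).**

*(i) For graph A or C and $0<\delta\le1/3$, there is $P\in\mathcal P$ with $\theta(P)-\theta(P^*)\ge c\delta$ such that $X[v]$ has the same law under $P$ and $P^*$ for every schedule whose gaps are all at least $\delta$. Here $c>0$ does not depend on $\delta$.*

*(ii) For any $S$ and $n\ge2$, there are a randomized schedule depending on $n$, with $E|V|\le1$, and an estimator $\widetilde p$ such that, for every law satisfying A1,*
$$E\|\widetilde p-p\|_1\le C(S,\lambda)\,n^{-1/2}\log n.$$

Part (ii) applies randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) to the visit design.

## 5 Discussion

Under A1–A3, panel data determine the distribution of latent pathways and allow reconstruction rules to be validated. Cycles, long memory and long pathways do not change the minimax exponent. The difficulty is already present in the illness–death model and comes from short sojourns.

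Close visits are essential. With only annual examinations, Theorem 5(i) shows that pathway probabilities cannot in general be recovered without further assumptions. Theorem 5(ii) shows that intensive follow-up of a small random subgroup restores a nearly parametric rate.

Several questions remain. For general graphs we determine the exponent but not the remaining $n^{o(1)}$ factor. We do not cover visit laws that are both history-dependent and completely unknown. The lower bounds assume that no transition time, including death, is recorded exactly. Finally, the constants may be large, and we make no claim about running time or performance in small samples.

## Supplementary Material

Sections S1–S3 bound the approximation and sampling errors. Section S4 proves Theorems 1–3. Sections S5–S7 prove Theorems 4 and 5.

The likelihood formula for counting processes (Andersen et al., 1993, Section II.7) gives the density of a path with respect to counting measure on state sequences and Lebesgue measure on jump times. It is the initial probability, times the intensities at the jumps, times the exponential of minus the integrated total intensity. Under A1 this is at most $\lambda^M$. Under $P_0$ it equals $S^{-1}\lambda^Me^{-\Lambda}$. Hence
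$$P(X\in\cdot\mid x)\le C_0P_0,\qquad C_0=Se^\Lambda.\tag{6}$$
Constants $C$ may change from line to line. They never depend on $n$, $t$, $k$, $l$ or $h$.

### S1 Approximation of Subsequence Counts

**Lemma 1.** *Almost surely under $P_0$, $N_a=\sum_l\Delta_lN_a$, with finitely many nonzero terms. Moreover, with $r=|t|$,*
$$E_0\sum_{|a|=k}|\Delta_lN_a|\le2^rC^{k+1}\min\{1/k!,\ 2^{-|l|}\}.\tag{7}$$

*Proof.* We may assume that no jump occurs at a point of $t$.

**Factorization.** For $0\le i'<i\le M$ and a letter $e=(\sigma,c)$, put
$$\beta_h(i',i;e)=\mathbf 1\{s_i=\sigma\}\frac2{h^2}\int_0^h\operatorname{Leb}\{u\in J_i\cap I_c:X((u-\tau)\vee T_{i'})\ne\sigma\}\,d\tau .$$
Split the integral (2) according to the sojourns containing $v_1,\ldots,v_k$. If $v_{j-1}$ and $v_j$ share a sojourn, the $j$th factor vanishes. Otherwise $v_{j-1}\in J_{i'}$ and $v_j\in J_i$ with $i'<i$, and
$$X((v_j-\tau)\vee v_{j-1})=X((v_j-\tau)\vee T_{i'}).$$
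Indeed, the two time points are either equal or both in $J_{i'}$. The $j$th factor thus does not depend on the position of $v_{j-1}$ within its sojourn. It follows that
$$N_a^h=\mathbf 1\{s_0=\sigma_0\}\sum_{0=i_0<i_1<\cdots<i_k\le M}\ \prod_{j=1}^k\beta_{h_j}(i_{j-1},i_j;a_j).\tag{8}$$

**Exact factors.** The set in the definition of $\beta_h$ lies in $[T_i,T_i+\tau)$ when $s_i=\sigma$. Hence $\sum_e\beta_h(i',i;e)\le1$.

Let $\gamma_i>0$ be the distance from $T_i$ to the next point among the later jumps and $t_1,\ldots,t_r,1$. Suppose that $\gamma_i\ge h$, and that either $i'=i-1$ or $\gamma_{i-1}\ge h$. For $\tau\le h$, every $u\in[T_i,T_i+\tau)$ then lies in $J_i$ and in the same interval $I_c$ as $T_i$. Also $(u-\tau)\vee T_{i'}\in J_{i-1}$. Therefore
$$\beta_h(i',i;e)=\mathbf 1\{e=e_i\}.\tag{9}$$

By (8), $\Delta_lN_a$ is obtained by replacing the $j$th factor with $\beta_{2^{-l_j}}-\beta_{2^{1-l_j}}$, or with $\beta_1$ if $l_j=0$. Since (9) holds for all small $h$, telescoping proves the first assertion.

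**Each error needs its own short gap.** The absolute values of the $j$th differenced factor sum over letters to at most 2. By (9), they vanish unless some index $m_j\in\{i_j-1,i_j\}$ satisfies
$$m_j>i_{j-1},\qquad \gamma_{m_j}<2^{1-l_j}.$$
For $l_j=0$, the index $m_j=i_j$ always qualifies.

These indices are strictly increasing, because $m_j>i_{j-1}\ge m_{j-1}$. Each sequence $(m_j)$ arises from at most $2^k$ sequences $(i_j)$. Thus
$$\sum_{|a|=k}|\Delta_lN_a|\le4^kZ,\qquad
Z=\#\{1\le m_1<\cdots<m_k\le M:\gamma_{m_j}<2^{1-l_j}\text{ for all }j\}.$$

**Expectation of $Z$.** First, $E_0Z\le E_0\binom Mk=\Lambda^k/k!$.

For a second bound, fix $M$, the indices $(m_j)$ and the assignment of jumps to intervals $I_c$. There are at most $2^M$ choices of indices and at most $2^{M+r}$ assignments. For a fixed assignment, the map $(T_i)\mapsto(\gamma_i)$ is affine and triangular, with determinant $\pm1$. Also $\sum_i\gamma_i\le1$. The jump times satisfying the $k$ constraints therefore have volume at most $2^{k-|l|}/(M-k)!$. Their density under $P_0$ is $e^{-\Lambda}\Lambda^M$, so
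$$E_0Z\le2^{r+k-|l|}e^{-\Lambda}\sum_{M\ge k}\frac{(4\Lambda)^M}{(M-k)!}=2^re^{3\Lambda}(8\Lambda)^k2^{-|l|}.$$
The two bounds give (7). ∎

### S2 Size of the Kernels

Define the norm
$$\|W\|_\rho^2=\int\rho^{-|v|-1}E_0\{W(v,X[v])^2\}\,\nu(dv).$$

**Lemma 2.** *For a word of length $k$,*
$$\|W_a^h\|_\rho\le\frac{C^{k+1}}{\sqrt{k!}}\prod_{j=1}^kh_j^{-1},\qquad
\int E_0|W_a^h(v,X[v])|\,\nu(dv)\le\frac{C^{k+1}}{k!}.$$

*Proof.* Fix one of the $2^k$ terms of $W_a^h$, indexed by $B$, and put $u_j=v_{j-1}$ for $j\notin B$. The term vanishes unless each of the disjoint intervals $(u_j,v_j]$ has length at most $h_j$ and contains a jump. Under $P_0$, this has probability at most $\prod_j\Lambda h_j$.

For $j\in B$, the $j$th factor is at most $2h_j^{-2}$, and $u_j$ ranges over a set of length at most $h_j$. Its contribution to the squared norm is at most
$$4h_j^{-4}\cdot h_j\cdot\Lambda h_j=4\Lambda h_j^{-2}.$$
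For $j\notin B$, the factor is at most $2h_j^{-1}$ and contributes at most $4\Lambda h_j^{-1}\le4\Lambda h_j^{-2}$.

Integration over $v_1<\cdots<v_k$ contributes $1/k!$, and the schedule has at most $2k$ points. The squared norm of the term is thus at most
$$\rho^{-2k-1}(4\Lambda)^k\,\frac1{k!}\prod_jh_j^{-2}.$$
Without squaring, each $j$ contributes at most $2\Lambda$. Summing over $B$ proves both bounds. ∎

### S3 Error of the Weighting Step

**Lemma 3.** *Suppose A1–A3 hold and $F$ has kernel $W$. For measurable $b$ with $|b|\le1$,*
$$E\Big[\frac1n\sum_ib(x_i)\widehat F_i-E\{b(x)F(X)\}\Big]^2\le\frac{2C_0\|W\|_\rho^2}{n}.$$
*Also $E\widehat F_i^2\le2nC_0\|W\|_\rho^2$.*

*Proof.* In case (a), $E(\widehat F_i\mid x_i,X_i)=F(X_i)$. By A2 and (6),
$$E\widehat F_i^2=E\int \frac{W^2}{g}\,d\nu\le C_0\|W\|_\rho^2.$$
Independence gives the result.

In case (b), let $\|\cdot\|$ be the norm of $L^2(P_0)$. Since $\Pi_{V_i}$ is an orthogonal projection, $A_i$ minimizes
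$$\|D_{i-1}+F-A\|^2+\|A\|^2$$
over its range. That range contains the functional $A_i^*(X)=W(V_i,X[V_i])/g(V_i)$. Averaging over $V_i$ gives
$$EA_i^*=F,\qquad E\|F-A_i^*\|^2\le E\|A_i^*\|^2\le\|W\|_\rho^2.$$
Compare $A_i$ with $A_i^*$. The cross term has mean zero because $V_i$ is independent of $D_{i-1}$. Hence
$$E\|D_i\|^2+E\|A_i\|^2\le E\|D_{i-1}\|^2+2\|W\|_\rho^2.$$
Summation yields
$$E\|D_n\|^2+\sum_iE\|A_i\|^2\le2n\|W\|_\rho^2.\tag{10}$$

Now condition on all schedules. The functionals $A_i$ and $D_n$ are then fixed, and the pairs $(x_i,X_i)$ remain independent with their original law $P$. Since $\sum_iA_i=nF-D_n$, the estimation error multiplied by $n$ is
$$\sum_i\Big\{b(x_i)A_i(X_i)-\int bA_i\,dP\Big\}-\int bD_n\,dP.$$
By (6), its conditional second moment is at most $C_0(\sum_i\|A_i\|^2+\|D_n\|^2)$. Both assertions follow from (6) and (10). ∎

### S4 Proofs of the Upper Bounds

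*Proof of Theorem 1.* Put $K_\varepsilon=(1-2^{-\varepsilon})^{-1}$, so that $\sum_l2^{-\varepsilon|l|}=K_\varepsilon^k$ in dimension $k$. The minimum in (7) is at most $(k!)^{-\varepsilon}2^{-(1-\varepsilon)|l|}$. Summing over $|l|>L$ gives
$$\sum_a2^{|a|}E_0|F_a-N_a|
\le2^r2^{-(1-2\varepsilon)L}\sum_k\frac{C^{k+1}K_\varepsilon^k}{(k!)^\varepsilon}
\le C2^r2^{-(1-2\varepsilon)L}.\tag{11}$$

By Lemma 2, the kernel of $\Delta_lN_a$ has norm at most $C^{k+1}2^{|l|}/\sqrt{k!}$. We also have $\sum_{|l|\le L}2^{|l|}\le2^{(1+\varepsilon)L}K_\varepsilon^k$. Counting words gives
$$\sum_a2^{|a|}\|W_a\|_\rho
\le2^r2^{(1+\varepsilon)L}\sum_k\frac{C^{k+1}K_\varepsilon^k}{\sqrt{k!}}
\le C2^r2^{(1+\varepsilon)L}.\tag{12}$$
Together with Lemma 3, this shows that the series defining $\Psi_{i,t}$ converges absolutely in $\ell^1$, almost surely.

By (1), (6) and Lemma 3, the left side of the theorem is at most
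$$\sum_a2^{|a|}\Big\{C_0E_0|F_a-N_a|+\sqrt{2C_0/n}\,\|W_a\|_\rho\Big\}.$$
Substituting (11), (12) and the value of $L$ completes the proof. ∎

*Proof of Theorem 2.* The density of $(V,\Omega_V)$ is $g(t,y(w))p_t(w)$. Hence $\pi(\cdot\mid t,y)$ is the normalized restriction of $p_t$ to $\{w:y(w)=y\}$.

For nonzero nonnegative summable vectors $q$ and $q'$, the triangle inequality gives
$$\|q\|_1\,\Big\|\frac{q'}{\|q'\|_1}-\frac q{\|q\|_1}\Big\|_1\le2\|q'-q\|_1.$$
If $q'=0$, the bound holds with any probability vector in place of $q'/\|q'\|_1$. Taking positive parts does not increase the distance to $p_t$. Applying the inequality for each $y$ bounds the posterior risk by
$$2\int\rho^{-|t|-1}E\|\widehat p_t-p_t\|_1\,\nu(dt)\le C\rho^{-1}e^{2/\rho}n^{-1/4+\varepsilon}.$$

If $\widehat w$ and $w^*$ are modes of $\widehat\pi$ and $\pi$, then $\pi(w^*)-\pi(\widehat w)\le\|\widehat\pi-\pi\|_1$. The masses that $\widehat\pi$ and $\pi$ assign to any set differ by at most the same quantity. Taking expectations proves the remaining claims. ∎

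*Proof of Theorem 3.* In case (a),
$$R=\int\sum_wE\big[g(x,t,y(w))\varphi(x,t,w)\mathbf 1\{\Omega_t=w\}\big]\,\nu(dt).\tag{13}$$
Estimate the integrand by Theorem 1 with $b_w=\rho^{|t|+1}g\varphi$, rescale, and integrate. The error bound is integrable because $\int(2/\rho)^{|t|}\nu(dt)<\infty$.

In case (b), $R=E\mu(V)$, where $\mu(t)=E\varphi(x,t,\Omega_t)$. Use half of the sample and $b_w=\varphi(\cdot,t,w)$ to estimate $\mu(t)$ for every $t$. Average this estimate over the schedules in the other half. The expected error is at most
$$CE(2^{|V|})n^{-1/4+\varepsilon}+Cn^{-1/2},$$
and A2 gives $E2^{|V|}\le\rho^{-1}e^{2/\rho}$. ∎

**Estimated visit laws.** Suppose $\widehat g$ is fitted on independent data, obeys the bounds in A2, and satisfies
$$|\widehat g-g|\le n^{-1/4}\rho^{-|v|-1}.$$
Then Theorems 1–3 hold with $\widehat g$ used in (4) and (13).

To see this, note that $g/\widehat g^2\le\rho^{-3|v|-3}$, so the variance bounds hold with $\rho^3$ in place of $\rho$. By the second bound of Lemma 2, each $\Delta_lN_a$ acquires an extra bias of at most $n^{-1/4}C^{k+1}/k!$. At most $2^{\varepsilon L}K_\varepsilon^k$ vectors $l$ have $|l|\le L$, so the total extra bias is at most $C2^rn^{-1/4+\varepsilon}$. Finally, replacing $g$ by $\widehat g$ changes (13) by at most $Cn^{-1/4}$.

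### S5 Lower Bounds

**Lemma 4.** *For graph A or C, there is $\kappa>0$ with the following property. For every $h=1/(3m)$, $m=1,2,\ldots$, there is $P_h\in\mathcal P$ such that:*

1. *$\theta(P_h)-\theta(P^*)=\kappa h/27$.*
2. *$X[v]$ has the same law under $P_h$ and $P^*$ whenever all gaps of $v$ are at least $h$.*
3. *Under A2, the laws $Q_h$ and $Q^*$ of one record satisfy $\chi^2(Q_h\|Q^*)\le Ch^4\log(1/h)$.*

*Proof.* **Construction.** Divide $[1/3,2/3)$ into $m$ blocks of length $h$. Divide each block into consecutive thirds $B_1,B_2,B_3$, and set
$$f=\sum_{\text{blocks}}\big(\mathbf 1_{B_1\times B_2}+\mathbf 1_{B_2\times B_3}-\mathbf 1_{B_1\times B_3}\big).$$
Then $|f|\le1$ and $\iint f=h/27$, and $f(u,u')=0$ unless $0<u'-u<h$. Within each block, both marginals of $f$ equal $(h/3)\mathbf 1_{B_2}$. For every time $s$, it follows that
$$\iint f(u,u')\mathbf 1\{u\le s<u'\}\,du\,du'=0.\tag{14}$$

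Let $\xi^z_{u,u'}$ be the path in state 1 before $u$, state $z$ on $[u,u')$, and state $\dagger$ afterwards. In graph A, $\xi^3_{u,u'}$ is the direct path with a jump at $u$. Define
$$P_h=P^*+\kappa\iint f(u,u')\big(\delta_{\xi^2_{u,u'}}-\delta_{\xi^3_{u,u'}}\big)\,du\,du'.$$
The perturbation has total mass zero. The density of $P^*$ is bounded below on the path families involved, so $|dP_h/dP^*-1|\le C\kappa$.

Given the past, an intensity is the density of the next jump divided by the probability that it has not yet occurred. This is a ratio of two integrals of the path density. The intensities of $P_h$ are therefore at most $(1+C\kappa)/(1-C\kappa)$ times those of $P^*$. A small fixed $\kappa$ ensures $P_h\in\mathcal P$, and assertion 1 follows.

**Effect on observed states.** Fix $v$ of size $k$. For $1\le i\le j\le k$, put $d_-=v_i-v_{i-1}$, $d_+=v_{j+1}-v_j$ and
$$H_{ij}=\iint f(u,u')\mathbf 1\{v_{i-1}<u\le v_i,\ v_j<u'\le v_{j+1}\}\,du\,du'.$$
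Only the following state vectors change probability:

- The vector showing state 2 exactly at visits $i,\ldots,j$ changes by $\kappa H_{ij}$. Its $P^*$-probability is at least $cd_-d_+$.
- In graph C, the corresponding vector for state 3 changes by $-\kappa H_{ij}$. The same lower bound holds.
- In graph A, the vector that never shows 2 and first shows 3 at visit $i$ changes by $-\kappa\sum_{j\ge i}H_{ij}$. Its $P^*$-probability is at least $cd_-$.

The support of $f$ gives
$$|H_{ij}|\le(d_-\wedge h)(d_+\wedge h).$$
It also gives $H_{ij}=0$ unless $v_i,v_j\in[1/3,2/3]$ and $v_j-v_i<h$. If $i=j$ and $d_-,d_+\ge h$, then $H_{ii}=0$ by (14). This proves assertion 2.

**Divergence.** By A2 and the Cauchy–Schwarz inequality,
$$\chi^2(Q_h\|Q^*)\le C\int(2/\rho)^{|v|}\sum_{i\le j}\frac{H_{ij}^2}{d_-d_+}\,\nu(dv).$$
Each summand is at most $\psi(d_-)\psi(d_+)$, where $\psi(d)=(d\wedge h)^2/d$. We have
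$$\int_0^1\psi=h^2\{\tfrac12+\log(1/h)\},\qquad\int_0^h\psi=\frac{h^2}2.$$

Summing over the number and positions of all visits other than $v_{i-1},v_i,v_j,v_{j+1}$ contributes at most $e^{2/\rho}$. If a neighbouring visit is the endpoint 0 or 1, its gap is at least $1/3$, so $\psi\le3h^2$. Each neighbour therefore contributes at most $Ch^2\log(1/h)$, and at most $Ch^2$ when its gap is below $h$.

Terms with $i=j$ require at least one gap below $h$, and contribute at most $Ch^4\log(1/h)$. Terms with $i<j$ require $v_j-v_i<h$, and contribute at most $Ch^5\log^2(1/h)$. This proves assertion 3. ∎

*Proof of Theorem 4(i), (iii) and Theorem 5(i).* The total variation distance between the laws of the two samples satisfies
$$\mathrm{TV}_n\le\tfrac12\big[\exp\{Cnh^4\log(1/h)\}-1\big]^{1/2}.\tag{15}$$
Choose an admissible $h$ within a factor two of $\eta(n\log n)^{-1/4}$. For small fixed $\eta$ and large $n$, we have $\mathrm{TV}_n\le1/2$. For any estimator, the sum of its absolute risks at $P^*$ and $P_h$ is at least $(1-\mathrm{TV}_n)\kappa h/27$. This is Le Cam's two-point argument, and it proves the first claim of (i).

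Given an estimator $\widehat\pi$, define $\widehat\theta$ by integrating its posterior probability of $1\to2\to\dagger$ against $Q^*$. Under either law, $|\widehat\theta-\theta|$ is at most the integrated $\ell^1$ error of $\widehat\pi$ plus $\mathrm{TV}(Q_h,Q^*)$. The last term is $O(n^{-1/2})$, so the posterior lower bound follows.

For (iii), take an admissible $h$ between $27\delta_n/\kappa$ and twice that value. Then (15) tends to zero.

For Theorem 5(i), take $m=\lceil1/(3\delta)\rceil$. Then $\delta/2\le h\le\delta$, and assertions 1 and 2 of Lemma 4 apply. ∎

### S6 The Exact Rate for Graphs A and C

*Proof of Theorem 4(ii).* Let $U$ indicate that the path visits state 2. Then
$$\theta=EU-P\{X(1)=2\}.$$
The other absorbed pathway has probability $P\{X(1)=\dagger\}-\theta$, and all remaining pathways are determined by $X(1)$. Since $X(1)$ is observed, it suffices to estimate $EU$. We may take $n$ large.

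Put $h=(n\log n)^{-1/4}$ and $\ell=\log(1/h)$. Fix a smooth nondecreasing function $\vartheta$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Define $\zeta(\tau)=\vartheta(\log\tau/\log h)$, with $\zeta(0)=1$. This function decreases from 1 to 0 on $[h^{1/2},h^{1/4}]$, and
$$|\zeta'(\tau)|\le\frac C{\tau\ell},\qquad|\zeta''(\tau)|\le\frac C{\tau^2}.$$
Set
$$Y(v)=\zeta(1-v)-\int_0^{1-v}\zeta'(\tau)\mathbf 1\{X(v+\tau)\ne2\}\,d\tau$$
and
$$\begin{aligned}
F={}&\frac2{h^2}\iint_{0<u<v<1,\ v-u<h}\mathbf 1\{X(u)\ne2,\ X(v)=2\}\,Y(v)\,du\,dv\\
&-\iint_{0<v<v'<1}\zeta''(v'-v)\mathbf 1\{X(v)=X(v')=2\}\,dv\,dv'.
\end{aligned}$$

**Bias.** If $U=0$, then $F=0$. Otherwise a path on either graph has one sojourn $[T,T')$ in state 2, with $T'=1$ if it does not leave. Put $s=T'-T$. On this sojourn, $Y(v)=\zeta(T'-v)$.

The second line of $F$ equals
$$-\int_0^s(s-\tau)\zeta''(\tau)\,d\tau=1-\zeta(s).$$
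The first line lies in $[0,1]$. If $T\ge h$ and $s\ge h$, it is an average of values in $[\zeta(s),\zeta(s-h)]$.

These paths have at most two jumps and bounded density. Thus $T$ and $s$ have uniformly bounded subdensities on $\{U=1\}$, and
$$E|F-U|\le Ch+C\int_h^1\{\zeta(s-h)-\zeta(s)\}\,ds\le Ch.$$

**Kernel norm.** The formula for $F$ gives a kernel $W$ with three parts. Arguing as in Lemma 2, the part containing $\zeta(1-v)$ has squared norm at most $Ch^{-2}h^{1/4}$.

The three-visit part requires a jump in $(u,v]$ and another in $(v,v+\tau]$. Its squared norm is at most
$$Ch^{-2}\int_0^1\tau\,\zeta'(\tau)^2\,d\tau\le Ch^{-2}/\ell.$$

The last part has squared norm at most $C\int_0^1\zeta''(\tau)^2d\tau\le Ch^{-3/2}$. Hence $\|W\|_\rho^2\le Ch^{-2}/\ell$.

By Lemma 3, the mean of the $\widehat F_i$ estimates $EU$ with absolute risk at most
$$C\Big(h+\frac1{h\sqrt{n\ell}}\Big)\le C(n\log n)^{-1/4}.\qquad∎$$

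### S7 Designed Visits

*Proof of Theorem 5(ii).* Let $K=\lceil\log_2n\rceil$. Independently assign each subject a level $j\in\{1,\ldots,K\}$ with probability $q_j=2^{-j}/(2K)$, and level 0 with the remaining probability $q_0\ge1/2$. A subject at level $j$ is seen at all multiples of $2^{-j}$. The expected number of interior visits is at most $1/2$.

Let $\omega^j$ be the state sequence on that grid after deleting consecutive repeats. It has at most $M$ transitions. It equals the true pathway if every sojourn has length at least $2^{-j}$. For a subject at level $j$, put
$$Z(w)=\frac{\mathbf 1\{\omega^j=w\}-\mathbf 1\{\omega^{j-1}=w\}}{q_j},$$
omitting the second indicator when $j=0$. Let $\widetilde p$ be the sample mean of $Z$. By telescoping, its expectation is the law of $\omega^K$.

Under $P_0$ and given $M$, the probability that some sojourn is shorter than $d\le1$ is at most $M(M+1)d$. By (6), the $\ell^1$ bias is therefore at most $C2^{-K}$.

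Put $\mu_m=E_0[(M+1)^2\mathbf 1\{M\ge m\}]$. If $w$ has $m$ transitions, the same bound gives
$$EZ(w)^2\le C_0\mu_m\Big(2+\sum_{j=1}^K\frac{2^{1-j}}{q_j}\Big)\le6C_0K^2\mu_m.$$
Since $M$ is Poisson under $P_0$, $\sum_mS^{m+1}\sqrt{\mu_m}<\infty$. Summing standard deviations over $w$ yields
$$E\|\widetilde p-p\|_1\le C\big(2^{-K}+K/\sqrt n\big)\le Cn^{-1/2}\log n.\qquad∎$$

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Anyaso-Samuel, S. and Datta, S. (2024). Nonparametric estimation of a state entry time distribution conditional on a "past" state occupation in a progressive multistate model with current status data. arXiv:2405.05781.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics*, 8:285–298.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning*.

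Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis and Stereology*, 30:39–51.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617.

Gomon, D. and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.

Gu, Y., Zeng, D., Heiss, G., and Lin, D. Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. *Biometrika*, 111. arXiv:2209.07708.

Jackson, C. (2011). Multi-state models for panel data: the msm package for R. *Journal of Statistical Software*, 38(8).

Jackson, C. (2025). Stable and practical semi-Markov modelling of intermittently-observed data. arXiv:2508.20949.

Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *Journal of the American Statistical Association*, 80:863–871.

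Levin, P., Lefebvre, J., and Perkins, T. J. (2012). What do molecules do when we are not looking? State sequence analysis for stochastic chemical systems. *Journal of the Royal Society Interface*, 9:3411–3425.

Lin, H., Scharfstein, D. O., and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society, Series B*, 66:791–813.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243.

Zhu, Y. (2026). Deterministic uniformization for estimation and latent trajectory inference in interval-censored multistate transition models. arXiv:2611.04212.
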